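\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathbf{g}}

\title{One Exponential Moment: A Short Proof of the Curse of\\
Continuous Dimensionality for Hill-Climbing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and elementary proof of the theorem of Song et al.\
that separates Evolution Strategies (ES) from batched hill-climbing on smooth,
strongly concave functions. Their proof bounds the gain and the curvature cost of a
mutation separately, uses Gaussian concentration, and then optimizes the mutation
scale. We bound the two together by a single exponential moment, which a sign
symmetry shows to be at most $1$ at every scale. It follows that the best of $B$
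mutations in dimension $d$ improves an $\alpha$-strongly concave function $f$ by at
most $\|\nabla f\|^2\log(B+1)/(\alpha d)$ in expectation. This strengthens the
original bound, holds for all $B$ and $d$, and has the best possible constant.
A standard second-moment calculation gives the other two claims of the theorem, on
ES and on the improvement ratio, whenever $B=\Omega(d)$. The original statement
omits this condition, and we show that both claims are false without it.
\end{abstract}

\section{Introduction and Related Work}
We study how much a blackbox objective $f:\R^d\to\R$ can be improved by one round of
$B$ parallel evaluations around a point $\theta$. Hill-climbing moves to the best
point evaluated, whereas Evolution Strategies (ES) \citep{salimans} average the
evaluations into a gradient estimate. To motivate their ES-ENAS algorithm,
\citet[Theorem 1]{song} compare the expected improvements $\Delta_{ES}$ and
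$\Delta_{MUT}$ of the two optimally tuned methods. For an $\alpha$-strongly concave,
$\beta$-smooth $f$, with $\kappa=\beta/\alpha$ and $B=o(e^d)$, they state that
\begin{align}
\Delta_{ES}(\theta)&=\Omega\left(\frac{\|\nabla f(\theta)\|^2}{\beta}\right),
\label{eq:old_es}\\
\Delta_{MUT}(\theta)&=O\left(\frac{\|\nabla f(\theta)\|^2\log B}
{\alpha\,(\sqrt d-\sqrt{\log B})^2}\right),\label{eq:old_mut}\\
\frac{\Delta_{ES}(\theta)}{\Delta_{MUT}(\theta)}&=
\Omega\left(\frac{(\sqrt d-\sqrt{\log B})^2}{\kappa\log B}\right).
\label{eq:old_ratio}
\end{align}
Their argument for Eq.~\ref{eq:old_mut} combines the Gaussian maximal inequality
with a lower bound on the shortest of $B$ Gaussian vectors. The latter comes from
concentration for Lipschitz functions and a union bound with a chosen threshold.
A case split on $B$ and an optimization over the mutation scale then finish the
proof. For Eq.~\ref{eq:old_es}, they pass to a Gaussian smoothing of $f$ and return
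to $f$ through three estimates of \citet{nesterov}.

The logarithmic return on a larger batch has a long history. It appears in the
asymptotic progress rates on the sphere function \citep{beyer}, and in the rigorous
runtime lower bounds of \citet{jagerskupper} for isotropic mutations. For one
mutation per step, \citet{morinaga} bound the convergence rate on smooth, strongly
convex functions. These works measure progress by the distance to the optimum. In
sampling, \citet{pozza} prove a related polylogarithmic limit on the benefit of
multiple proposals, also by balancing two separate estimates over the step size.

The ES side is well understood. As the smoothing radius tends to zero, the estimator
becomes an average of the random directional derivatives of \citet{nesterov}. In
that limit, \citet{lin} obtain the progress factor $n/(n+d+1)$ for $n$ directions.
Our treatment of ES is this known calculation with a justification of the limit, and
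we claim no novelty for it.

Our contribution is the proof for mutations. \textbf{In coordinates where all entries
of the gradient are equal, the rescaled improvement is at most
$\sum_j(u_j-u_j^2/2)$ for independent symmetric variables $u_j$.} The exponential of
such a sum has mean at most $1$, whatever the size of the $u_j$. This is a basic
observation in the theory of self-normalized sums \citep{delapena,dkl}. The usual
Jensen bound for a maximum \citep[Section 2.5]{blm} then gives the result. Both
tools take one line, and we prove them where they are used. The concentration
inequality, the shortest-vector estimate, the case split and the optimization over
the scale all disappear. What remains is about as long as the textbook proof of the
Gaussian maximal inequality, which is only one ingredient of the original argument.

\section{ES and Hill-Climbing Methods}
\paragraph{Preliminaries} Norms are Euclidean and logarithms are natural. Fix
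$\theta\in\R^d$, and write $a=\nabla f(\theta)$ and $F(z)=f(\theta+z)-f(\theta)$.
We use strong concavity and smoothness, with $0<\alpha\le\beta$, only through
\begin{equation}
\langle a,z\rangle-\frac{\beta}{2}\|z\|^2\;\le\;F(z)\;\le\;
\langle a,z\rangle-\frac{\alpha}{2}\|z\|^2\qquad\text{for all }z\in\R^d.
\label{eq:sandwich}
\end{equation}
We assume $a\ne0$, since otherwise $\theta$ is already optimal. Let $B\ge2$, let
$n=\lfloor B/2\rfloor$, and let $\g,\g_1,\dots,\g_B$ be independent
$\mathcal N(0,I_d)$ vectors. The two updates below are those of \citet{song}, with
optimal tuning expressed as a supremum over hyperparameters.

\subsection{Updating by Averaging}
ES evaluates $n$ antithetic pairs and moves from $\theta$ to $\theta+\eta h_\sigma$.
Its gradient estimate and its tuned improvement are
\begin{equation}
h_\sigma=\frac1n\sum_{i=1}^n\frac{F(\sigma\g_i)-F(-\sigma\g_i)}{2\sigma}\,\g_i,
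\qquad
\Delta_{ES}(\theta)=\sup_{\eta,\sigma>0}\E\,F(\eta h_\sigma).
\end{equation}

\subsection{Updating by Selection}
Hill-climbing keeps the best of $\theta,\theta+\sigma\g_1,\dots,\theta+\sigma\g_B$.
Its random improvement and its tuned improvement are
\begin{equation}
Y_\sigma=\max\{0,F(\sigma\g_1),\dots,F(\sigma\g_B)\},
\qquad
\Delta_{MUT}(\theta)=\sup_{\sigma>0}\E\,Y_\sigma .
\end{equation}
By Eq.~\ref{eq:sandwich}, $F$ is bounded above and is positive on a nonempty open
set, so $0<\Delta_{MUT}(\theta)<\infty$.

\section{The Curse with Explicit Constants}
We prove the following form of the theorem, which places no restriction on the
relative sizes of $B$ and $d$. The complete proof is in Appendix~\ref{sec:theory}.

\begin{thm}\label{thm:main}
Let $f:\R^d\to\R$ be $\alpha$-strongly concave and $\beta$-smooth, and let
$\nabla f(\theta)\ne0$. For all $d\ge1$ and $B\ge2$, with $n=\lfloor B/2\rfloor$,
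\begin{equation}
\Delta_{ES}(\theta)\ge\frac{n}{n+d+1}\cdot\frac{\|\nabla f(\theta)\|^2}{2\beta},
\qquad
\Delta_{MUT}(\theta)\le\frac{\log(B+1)}{d}\cdot\frac{\|\nabla f(\theta)\|^2}{\alpha},
\label{eq:main}
\end{equation}
and hence
\begin{equation}
\frac{\Delta_{ES}(\theta)}{\Delta_{MUT}(\theta)}\ge
\frac{n}{n+d+1}\cdot\frac{d}{2\kappa\log(B+1)}.
\label{eq:ratio}
\end{equation}
In particular, Eq.~\ref{eq:old_mut} holds whenever $B=o(e^d)$, and
Eqs.~\ref{eq:old_es} and \ref{eq:old_ratio} hold if also $B=\Omega(d)$.
\end{thm}

For example, $2d+2$ evaluations give $\Delta_{ES}(\theta)\ge\|\nabla f(\theta)\|^2/(4\beta)$,
while hill-climbing needs at least $e^{d/(4\kappa)}-1$ evaluations to match this in
one step.

\subsection{Sharpness on the Sphere Function}
\label{sec:sphere}
The condition $B=\Omega(d)$ is absent from the statement of \citet{song}, although
their proof mentions taking $B$ of order $d$. Their bound on the mean squared error
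of the ES estimator leaves out a term $(d+1)\|a\|^2/n$, which persists as
$\sigma\to0$. The next example, proved in Appendix~\ref{sec:sphere_proof}, shows that
the condition cannot be removed. It is not used in the proof of
Theorem~\ref{thm:main}.

\begin{prop}\label{prop:sphere}
Let $f(x)=-\|x\|^2/2$, so that $\alpha=\beta=1$, and let $\theta\ne0$. If $M$ is the
maximum of $B$ independent standard normal variables, then
\[
\Delta_{ES}(\theta)\le\frac{B}{4d}\,\|a\|^2,
\qquad
\Delta_{MUT}(\theta)\ge\frac{(\E M)^2}{2\,(d-1+\E M^2)}\,\|a\|^2 .
\]
For $2\le B\le d$, this gives
$\Delta_{ES}(\theta)/\Delta_{MUT}(\theta)\le B/(\E M)^2$.
\end{prop}

When $B=2$ we have $\E M=1/\sqrt\pi$, so the ratio is at most $2\pi$ for every
$d\ge2$, whereas Eq.~\ref{eq:old_ratio} would make it $\Omega(d)$. For general $B$ we
use the classical facts that $\E M\sim\sqrt{2\log B}$ as $B\to\infty$ and that
$\operatorname{Var}M\le1$ \citep{blm}. Since $\E M$ increases with $B$, we have
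$(\E M)^2=\Omega(\log B)$ uniformly over $B\ge2$. Along any sequence with $B/d\to0$,
Proposition~\ref{prop:sphere} therefore gives $\Delta_{ES}=o(\|a\|^2)$ and
$\Delta_{ES}/\Delta_{MUT}=o(d/\log B)$, which contradict Eqs.~\ref{eq:old_es} and
\ref{eq:old_ratio}. \textbf{Theorem~\ref{thm:main} thus proves each of the three
original claims for every range of $B$ in which it is true.}

The same facts show that $\Delta_{MUT}\ge(1-o(1))\|a\|^2\log(B)/d$ on this example
when $B\to\infty$ and $\log B=o(d)$. Hence the constant $1$ in our mutation bound
cannot be lowered.

\section{Conclusions, Limitations, and Broader Impact}
\paragraph{Conclusion:} The gap between ES and hill-climbing follows from a second
moment for the former and an exponential moment for the latter. Keeping the gain of a
mutation together with its curvature cost shortens the proof and yields the sharp
constant.

\paragraph{Limitations:} Like the original theorem, ours concerns a single step with
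exact evaluations on a continuous, strongly concave objective. It does not address
noise, hybrid search spaces, or mutations with a learned covariance.

\paragraph{Broader Impact:} The mutation argument applies to any rotation-invariant
proposals, even if they are dependent or have different laws (see the remark in
Appendix~\ref{sec:together}). Heavy-tailed step lengths, antithetic pairs and batches
that mix several radii therefore obey the same bound, which may be useful to know
when designing mutation operators.

\appendix
\section*{Appendix}

\section{Theory}
\label{sec:theory}
We prove Theorem~\ref{thm:main}. The ES bound uses the left inequality of
Eq.~\ref{eq:sandwich} to measure progress, and the mutation bound uses only the right
one.

\subsection{ES Guarantee}
By Eq.~\ref{eq:sandwich}, the $i$-th difference quotient in $h_\sigma$ is within
$\beta\sigma\|\g_i\|^2/4$ of $\langle a,\g_i\rangle$. Since $\E\|\g\|^6<\infty$,
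\[
h_\sigma\longrightarrow h:=\frac1n\sum_{i=1}^n\langle a,\g_i\rangle\,\g_i
\qquad\text{in }L^2\text{ as }\sigma\to0 .
\]
The vectors $\langle a,\g_i\rangle\g_i$ are independent with mean $a$. Taking the first
coordinate axis along $a$ shows that each has mean squared norm
$(3+(d-1))\|a\|^2$. Hence $\E h=a$ and $\E\|h\|^2=v\|a\|^2$, where $v=1+(d+1)/n$.
Apply Eq.~\ref{eq:sandwich} at $z=\eta h_\sigma$ with $\eta=1/(\beta v)$, take
expectations, and let $\sigma\to0$:
\[
\Delta_{ES}(\theta)\;\ge\;\eta\|a\|^2-\frac{\beta\eta^2}{2}\,v\|a\|^2
\;=\;\frac{n}{n+d+1}\cdot\frac{\|a\|^2}{2\beta}.
\]

\subsection{Mutation Guarantee}
The law of $\g$ is the same in all orthonormal coordinates, so we may assume
$a=(c,\dots,c)$ with $c=\|a\|/\sqrt d$. Fix any $\sigma>0$, and set $t=\alpha/c^2$ and
$u=(\alpha\sigma/c)\,\g$. Eq.~\ref{eq:sandwich} then reads
\[
t\,F(\sigma\g)\le\sum_{j=1}^d\bigl(u_j-u_j^2/2\bigr).
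\]
The $u_j$ are independent and symmetric, and $\cosh x\le e^{x^2/2}$ because
$(2k)!\ge2^kk!$. Therefore
\begin{equation}
\E\,e^{tF(\sigma\g)}\;\le\;\prod_{j=1}^d\E\,e^{u_j-u_j^2/2}
\;=\;\prod_{j=1}^d\E\bigl[\cosh(u_j)\,e^{-u_j^2/2}\bigr]\;\le\;1 .
\label{eq:moment}
\end{equation}
By Jensen's inequality, and because a maximum of positive numbers is at most their sum,
\begin{equation}
e^{t\,\E Y_\sigma}\;\le\;\E\,e^{tY_\sigma}\;\le\;
1+\sum_{i=1}^B\E\,e^{tF(\sigma\g_i)}\;\le\;B+1 .
\label{eq:jensen}
\end{equation}
Since $t=\alpha d/\|a\|^2$ does not depend on $\sigma$, we conclude that
$\Delta_{MUT}(\theta)\le\|a\|^2\log(B+1)/(\alpha d)$.

\subsection{Combining the two}
\label{sec:together}
We have proved Eq.~\ref{eq:main}, and dividing gives Eq.~\ref{eq:ratio}. If
$B=o(e^d)$, then $2\le B<e^d$ for large $d$, so
\[
\frac{\log(B+1)}{d}\le\frac{2\log B}{(\sqrt d-\sqrt{\log B})^2}.
\]
This gives Eq.~\ref{eq:old_mut}. If also $B\ge\gamma d$ for a constant $\gamma>0$, then
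$n\ge B/3$ and $d+1\le2d$ imply $n/(n+d+1)\ge\gamma/(\gamma+6)$. This gives
Eqs.~\ref{eq:old_es} and \ref{eq:old_ratio}. \qed

\paragraph{Remark (other mutations):} Replace $\sigma\g$ by any random vector $z$ whose
law is invariant under orthogonal maps, and put $u=\alpha z/c$. Averaging over the
$2^d$ sign changes of the coordinates gives
$\E e^{tF(z)}\le\E\prod_j\cosh(u_j)e^{-u_j^2/2}\le1$, which replaces
Eq.~\ref{eq:moment}. Eq.~\ref{eq:jensen} uses only the law of each single proposal.
The mutation bound therefore holds for any $B$ such vectors, with any dependence
among them.

\section{Sphere Function Calculations}
\label{sec:sphere_proof}
We prove Proposition~\ref{prop:sphere}. Here $F(z)=\langle a,z\rangle-\|z\|^2/2$ exactly.

\paragraph{ES:} Let $P$ be the orthogonal projection onto the span of
$\g_1,\dots,\g_n$. For all $\eta$ and $\sigma$, the step $z=\eta h_\sigma$ lies in this
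span, so $F(z)=\langle Pa,z\rangle-\|z\|^2/2\le\|Pa\|^2/2$. By rotation invariance,
$\E P$ is a multiple of the identity, and its trace is at most $n$. This gives the
familiar bound $\E\|Pa\|^2\le(n/d)\|a\|^2$ (compare \citealp{lin}), and so
$\Delta_{ES}(\theta)\le B\|a\|^2/(4d)$.

\paragraph{Mutation:} Let $\g_*$ be the vector among $\g_1,\dots,\g_B$ with the largest
component along $a$. That component has the law of $M$. The choice is independent of
the components orthogonal to $a$, so $\E\|\g_*\|^2=\E M^2+d-1$. Hence
\[
\E\,Y_\sigma\;\ge\;\E\,F(\sigma\g_*)\;=\;
\sigma\|a\|\,\E M-\frac{\sigma^2}{2}\,(d-1+\E M^2).
\]
Taking $\sigma=\|a\|\,\E M/(d-1+\E M^2)$ gives the stated lower bound.

\paragraph{Ratio:} Since $M^2$ is at most the sum of the squares of all $B$ normal
variables, $\E M^2\le B$. For $B\le d$ we get
$\Delta_{MUT}(\theta)\ge(\E M)^2\|a\|^2/(4d)$, and therefore
$\Delta_{ES}(\theta)/\Delta_{MUT}(\theta)\le B/(\E M)^2$. \qed

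\end{document}
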